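# Odd Cycles and the Size of Linear Formulations for Balanced Circulations: The Base 2 Is Optimal

Claude

*Autonomous unpublished manuscript*

The convex hull of the balanced circulations of a network is described by exponentially many skew-cut inequalities. We determine how much auxiliary variables can save when few nodes meet all odd cycles. If $\tau$ complementary node pairs do so, there is a linear extended formulation whose size is $2^\tau$ times a polynomial in the number of arcs and the total capacity range. The base 2 cannot be lowered: explicit unit-capacity networks of size polynomial in $\tau$ require $2^\tau/\mathrm{poly}(\tau)$ inequalities. The same bound holds for the perfect $b$-matching polytope of a graph whose only odd cycles are $\tau$ disjoint triangles. It also holds for the perfect matching polytope of a subcubic graph of pathwidth at most $\tau$, where it matches dynamic programming. All lower bounds concern exact linear formulations.

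**Keywords:** balanced network flows; $b$-matching problems; skew-cut inequalities; extended formulations; pathwidth

## 1. PRELIMINARIES

Fremuth-Paeger and Jungnickel [9] described the balanced circulation polytope by cuts which separate the odd cycles of a half-integral circulation from each other. With $r$ odd cycles, there are about $2^r$ ways to do so. We ask whether a formulation with auxiliary variables can avoid paying for all of them.

A **balanced flow network** $N$ is a digraph whose nodes and arcs come in complementary pairs $v\ne v'$ and $a\neq a'$. The complement of an arc from $u$ to $v$ runs from $v'$ to $u'$, and it has the same integral bounds $lower$ and $cap$. The polytope $\mathscr F(N)$ consists of the real circulations $f$ with

$$lower(a)\le f(a)=f(a')\le cap(a)\qquad\text{for all } a\in A(N).$$

The convex hull of its integral points is the **balanced circulation polytope** $\mathscr P(N)$. For a node set $U$, let $[U,\overline U]$ denote the set of arcs leaving $U$.

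**Theorem 1.1** ([9, Theorem 33.2])**.** *A point $f\in\mathscr F(N)$ belongs to $\mathscr P(N)$ if and only if it satisfies the skew-cut inequalities*

$$\sum_{a\in A_1}\{cap(a)-f(a)\}+\sum_{a\in A_2}\{f(a)-lower(a)\}\ge1 \tag{1}$$

*for all $U=U'$ and all partitions $[U,\overline U]=A_1\uplus A_2$ with $lower(A_2)-cap(A_1)$ odd.*

Call a node set $X=X'$ an **odd-cycle transversal** if the other nodes can be partitioned as $Y\uplus Y'$ with no arc between $Y$ and $Y'$. Equivalently, $X$ meets every odd cycle in the sense of [9]. Let $\tau(N)$ be the least number of complementary pairs in such a set.

The **extension complexity** $xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It does not increase under taking faces or affine images. We use two standard results.

**Theorem 1.2** (Yannakakis [19])**.** *Let $P$ be a polytope of positive dimension. Any matrix which lists the slacks of valid inequalities at points of $P$ is a sum of $xc(P)$ nonnegative matrices of rank at most one.*

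**Theorem 1.3** (Balas [1])**.** *The convex hull of the union of polytopes $P_1,\dots,P_n$ has extension complexity at most $\sum_i (xc(P_i)+1)$.*

We show that $xc(\mathscr P(N))$ is at most $2^{\tau(N)}$ times a pseudopolynomial factor (Theorem 2.1). Our main result is a matching lower bound: for all large $t$, some unit-capacity network with $\tau(N)\le t$ and $O(t^{50})$ arcs has $xc(\mathscr P(N))=\Omega(2^t/t^{49})$ (Theorem 5.1). We have not tried to optimize the polynomials.

The closest earlier result is the bound $2^{\Omega(n)}$ of Rothvoss [17] for the perfect matching polytope of $K_n$. Braun and Pokutta [4] gave an information-theoretic proof, and a recent preprint [14] treats semidefinite lifts. These results yield $2^{c\tau}$ for some constant $c>0$. Complete graphs cannot yield $c=1$, since their perfect matching and matching polytopes have formulations of size $2^{n/2}\mathrm{poly}(n)$ [7] and $1.5^n\mathrm{poly}(n)$ [18], respectively.

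Strong lower bounds are also known for suitable 0/1 sets of given treewidth [8] and for stable set polytopes of sparse graphs [10, 15]. They do not concern matchings. To our knowledge, the optimal base for matching polytopes was known neither for odd-cycle transversals nor for pathwidth.

Throughout, $\oplus$ denotes symmetric difference, and a set is called even or odd according to its size. Logarithms, entropy $H$, and mutual information $I$ are taken to the base 2.

## 2. DISJUNCTIVE DESCRIPTIONS

All skew cuts which split an odd-cycle transversal in the same way follow from a single disjunction.

**Theorem 2.1.** *Let $N$ be a balanced flow network, and $\Delta:=\sum_{a\in A(N)}\{cap(a)-lower(a)\}$. Then*

$$xc(\mathscr P(N))\le 2^{\tau(N)}(\Delta+1)(|A(N)|+1).$$

**Proof:** Let $X=X_0\uplus X_0'$ be a smallest transversal, choose $Y$ as in the definition, and put $V_0:=X_0\cup Y$. Use one variable $x_e$ for each complementary arc pair $e$.

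In the flow-conservation equations of the nodes in $V_0$, the column of $e$ has the form $\sigma_1\chi^{v_1}+\sigma_2\chi^{v_2}$, with signs $\sigma_1,\sigma_2$ and possibly equal nodes $v_1,v_2\in V_0$. If $\sigma_1=\sigma_2$, the arcs of $e$ join $V_0$ and $V_0'$. In that case we can number the ends so that $v_1\in X_0$. For $W\subseteq X_0$, let $\ell_W$ be the sum of $\sigma_1x_e$ over all $e$ with $\sigma_1=\sigma_2$ and $v_1\in W$. Put

$$\mathscr Q_W:=\mathrm{conv}\{f\in\mathscr F(N):\ \ell_W(f)\in\mathbb Z\}.$$

Then $\mathscr P(N)\subseteq\mathscr Q_W$. The form $\ell_W$ takes at most $\Delta+1$ integral values on $\mathscr F(N)$, so Theorem 1.3 gives $xc(\mathscr Q_W)\le(\Delta+1)(|A(N)|+1)$.

Let $U=U'$ and $W=U\cap X_0$. Add the conservation equations of $U\cap V_0$ and subtract $2\ell_W$. This has the effect of replacing every column by $\sigma_2(\chi^{v_2}-\chi^{v_1})$. Hence

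$$\sum_{a\in[U,\overline U]}\pm f(a)=-2\ell_W(f).$$

If $\ell_W(f)$ is an integer, a signed sum of the nonnegative terms in (1) is therefore an odd integer, and (1) holds. By Theorem 1.1, $\mathscr P(N)$ is the intersection of the $2^{\tau(N)}$ polytopes $\mathscr Q_W$. □

Slicing by the value of a linear form is the device used for the parity polytope in [19].

## 3. EVEN ASSIGNMENTS

All of our lower bounds come from one polytope. Take $r$ **hubs** and an even number $g$ of **clients**. An assignment of the clients to the hubs is **even** if every hub receives an even number of clients. Let $\mathscr E(r,g)\subseteq\mathbb R^{r\times g}$ be the convex hull of the incidence vectors of even assignments. For example, $\mathscr E(2,g)$ is the parity polytope.

For a set $U$ of hubs and an odd set $A$ of clients, consider the cut inequality

$$\sum_{h\notin U,\ c\in A}x_{hc}+\sum_{h\in U,\ c\notin A}x_{hc}\ge1. \tag{2}$$

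If an even assignment sends the client set $B$ to the hubs in $U$, the left-hand side is the odd number $|A\oplus B|$. Thus (2) is valid.

In this section and the next, we study $\mathscr E(r+2,g)$, where $r\geq1$. Let $1/\eta\ge240$ be an integer, assume $g\ge r\eta^{-48}$, and put

$$K:=\eta^{-5},\qquad k:=36\eta^{-13}+1,\qquad m:=\eta^{-46}.$$

Then $k$ is odd, $m\ge6k^3\eta^{-4}$, and $g>rm$.

Number the hubs $0,1,\dots,r+1$. We only use sets $U$ which contain $0$ and avoid $r+1$, and we encode them by vectors $u\in\{0,1\}^r$. A **layout** $y$ consists of

- pairwise disjoint client sets $C_1,\dots,C_r$ of size $m$,
- even sets $S_j\subseteq C_j$ for $1\le j\le r$, and
- an even client set $S_0$ disjoint from $S_1,\dots,S_r$.

It defines the even assignment which sends $S_j$ to hub $j$ and all remaining clients to hub $r+1$. Write

$$D_j:=(C_j,S_j),\qquad B(u,y):=S_0\cup\bigcup_{u_j=1}S_j.$$

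Let $\rho:=xc(\mathscr E(r+2,g))$. By Theorem 1.2, there are nonnegative functions $p_i,q_i$ such that

$$\sum_{i=1}^{\rho}p_i(u,A)\,q_i(y)=|A\oplus B(u,y)|-1 \tag{3}$$

for all $u$, all odd $A$, and all layouts $y$.

Choose $u$, $y$, and a set $T$ of three clients uniformly and independently, and put $A:=B(u,y)\oplus T$. The sum (3) then equals 2. Hence we can draw a random index $\Pi$ with

$$\Pr(\Pi=i\mid u,y,T)=\tfrac12\,p_i(u,A)\,q_i(y).$$

**Lemma 3.1.** $\ I(\Pi;u\mid y,T)+I(\Pi;y\mid u,A,T)\le\log(\rho g/2)$.

**Proof:** Condition on a value of $T$. Let $\hat p_i$, $\hat q_i$, $w_i$ be the expectations of $p_i$, $q_i$, $p_iq_i$, so that $\Pr(\Pi=i)=w_i/2$. Put $\bar p_i:=\mathbb E(p_i\mid y)$ and $\bar q_i:=\mathbb E(q_i\mid u,A)$. The left-hand side is the expected logarithm, at $i=\Pi$, of

$$\frac{p_iq_i}{\bar p_i\bar q_i}=\frac{p_iq_i}{w_i}\cdot\frac{\hat p_i\hat q_i}{w_i}\cdot\frac{w_i}{\bar p_i\hat q_i}\cdot\frac{w_i}{\hat p_i\bar q_i}.$$

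Since $p_iq_i\le2$, the first factor has expectation at most $\rho$. The second has expectation at most $\frac12\sum_i\hat p_i\hat q_i\le g/2$, because $\sum_i\hat p_i\hat q_i$ is an average of values (3). The third has expectation

$$\sum_{i:\,w_i>0}\frac{w_i}{2\hat q_i}\,\mathbb E\bigl(q_i\,\mathbf 1[\bar p_i>0]\bigr)\le\sum_i\frac{w_i}2=1,$$

and the fourth is symmetric. Apply Jensen's inequality to each factor. □

## 4. A SINGLE HUB

We show that each of the hubs $1,\dots,r$ contributes almost one full bit to the left-hand side of Lemma 3.1. Either $\Pi$ reveals the side of the cut on which the hub lies, or it reveals a bit about the clients of the hub.

Fix $j$. Until the end of the proof of Lemma 4.3, we condition on fixed values of $u_{>j}$ and $D_{<j}$. Write $\nu:=u_j$ and

$$B_0:=S_0\cup\bigcup_{l>j,\ u_l=1}S_l,\qquad B_1:=B_0\cup S_j,\qquad L:=\bigcup_{l<j,\ u_l=1}S_l.$$

The set $L$ depends only on $u_{<j}$, and $B(u,y)=B_\nu\oplus L$. For $d\in\{0,1\}$, odd sets $A$, and even sets $B$, define

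$$p_i^d(A):=\mathbb E_{u_{<j}}\,p_i\bigl((u_{<j},d,u_{>j}),A\oplus L\bigr),\qquad q_i^d(B):=\mathbb E\bigl(q_i(y)\mid B_d=B\bigr).$$

Put $q_i^d(B):=0$ if $B$ is not a possible value of $B_d$. Averaging (3) gives

$$\sum_ip_i^d(A)\,q_i^d(B)\le|A\oplus B|-1, \tag{4}$$

with equality if $B$ is a possible value of $B_d$. In particular, the weights

$$\lambda_i:=\tfrac12\,p_i^\nu(B_\nu\oplus T)\,q_i^\nu(B_\nu)$$

sum to 1. A tilde will refer to the cut with hub $j$ on the opposite side:

$$\tilde p_i:=p_i^{1-\nu},\qquad\tilde q_i:=q_i^{1-\nu},\qquad\tilde B:=B_{1-\nu}=B_\nu\oplus S_j.$$

Let $Q_i$ be the event $\tilde q_i(\tilde B)>0$. Let $\Gamma_i$ be the event that

$$\tilde p_i(\tilde B\oplus T)\ge p_i^\nu(B_\nu\oplus T)/K\quad\text{and}\quad\tilde q_i(\tilde B)\ge q_i^\nu(B_\nu)/K. \tag{5}$$

**Lemma 4.1.** *For either fixed value of $\nu$,*

$$\sum_i\mathbb E\bigl(\lambda_i(\mathbf 1[Q_i]+\mathbf 1[\Gamma_i])\bigr)\le1+3\eta .$$

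**Proof:** *Step 1: Crowded terms.* Put $F:=C_j\cap B_\nu$ if $\nu=1$, and $F:=C_j\setminus B_\nu$ if $\nu=0$. Let

$$\omega:=(T,B_\nu,C_j,D_{>j}).$$

Then $\omega$ determines $F$ and all $\lambda_i$. Given $\omega$, the set $S:=S_j$ is uniform among the even subsets of $F$, since each of them determines exactly one layout. Thus $Q_i$ and $\Gamma_i$ can be viewed as families of even subsets of $F$. Let $\beta_i$ and $\gamma_i$ be their densities.

Call $\omega$ **regular** if $T$ avoids $C_1,\dots,C_r$ and $|F|\ge m/2$. The first condition fails with probability at most $3rm/g$.

For the second condition, note that all ways of distributing $C_j$ among the hubs $0,j,r+1$ with $S_j$ even are equally likely. Indeed, a client outside all $C_l$ can correct the parity of $S_0$. Without the condition that $S_j$ is even, which has probability at least $\frac12$, the size $|F|$ would be binomial with parameters $m$ and $\frac23$. Chebyshev's inequality gives $\Pr(|F|<m/2)\le16/m$. Altogether, $\omega$ is irregular with probability at most $\eta$.

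Call $(i,\omega)$ **crowded** if $\omega$ is regular, $\lambda_i>0$, and $\beta_i+\gamma_i>1+\eta$. Since $\beta_i+\gamma_i\le2$ and $\sum_i\lambda_i=1$, it suffices to prove

$$\Lambda:=\sum_i\mathbb E\bigl(\lambda_i\mathbf 1[(i,\omega)\text{ crowded}]\bigr)\le\eta. \tag{6}$$

*Step 2: Strong triples.* For regular $\omega$, choose a uniform $(k-3)$-subset $W$ of $F$, independently of $S$. Put $Z:=T\uplus W$ and $F_0:=F\setminus W$. Call $v:=(Z,F_0,\tilde B)$ the **view**.

For a triple $R\subseteq Z$, let $\varphi_i(R)$ be the fraction of even sets $X\subseteq F_0$ with $\tilde p_i(\tilde B\oplus R\oplus X)>0$. For a pair $R\subseteq Z$, define $\varphi_i(R)$ in the same way with $\tilde q_i$. Call a triple $T_1\subseteq Z$ **strong** if

$$\varphi_i(T_1)+\varphi_i(R)>1\qquad\text{for all pairs }R\subseteq Z\setminus T_1.$$

This notion depends only on $i$ and $v$. By (4), the product $\tilde p_i(A)\tilde q_i(B)$ vanishes when $|A\oplus B|=1$. Hence every triple $T_1$ satisfies

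$$\varphi_i(T_1)+\varphi_i(R)\le1\qquad\text{for all pairs }R\subseteq T_1.$$

Suppose that two strong triples $T_1,T_2$ share at most one client. Choose pairs $R_1\subseteq T_1\setminus T_2$ and $R_2\subseteq T_2\setminus T_1$. The two displays show that

$$\varphi_i(T_1)+\varphi_i(T_2)+\varphi_i(R_1)+\varphi_i(R_2)$$

is both greater than 2 and at most 2. Thus any two strong triples share two clients, and there are at most $1+3(k-3)\le3(k-2)$ of them.

*Step 3: Crowded terms give strong triples.* Fix a crowded pair $(i,\omega)$. We claim that

$$\Pr{}_{S,W}\bigl(S\in\Gamma_i,\ \ S\oplus W\in\Gamma_i,\ \ T\text{ strong}\bigr)\ge\eta^2/2. \tag{7}$$

The characters of the group of even subsets of $F$ are $\chi_J(S)=(-1)^{|J\cap S|}$ for $J\subseteq F$, where $J$ and $F\setminus J$ give the same character.

Let $W^*$ be the symmetric difference of $k-3$ independent uniform singletons of $F$. Since $k-3$ is even,

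$$\mathbb E\,\chi_J(W^*)=(1-2|J|/|F|)^{k-3}\ge0.$$

Expanding the indicator function of $\Gamma_i$ into characters therefore gives

$$\Pr(S\in\Gamma_i,\ S\oplus W^*\in\Gamma_i)\ge\gamma_i^2>\eta^2.$$

The singletons fail to be distinct with probability at most $k^2/m$. Conditioned on their being distinct, $W^*$ is distributed as $W$. So the first two events in (7) hold together with probability at least $\eta^2-k^2/m$.

Next, let $f$ be a 0/1 function on the group, and let $f_W(S)$ be the average of $f(S\oplus X)$ over the even sets $X\subseteq F_0$. This averaging retains $\chi_J$ if $J\subseteq W$ or $F\setminus J\subseteq W$, and annihilates it otherwise. A nontrivial character is thus retained with probability at most $2k/|F|$. By Parseval's identity,

$$\mathbb E_W\mathrm{Var}_S(f_W)\le\frac14\cdot\frac{2k}{|F|}\le\frac km .$$

Since $\lambda_i>0$, we have

$$\varphi_i(T)\ge(\mathbf 1[\Gamma_i])_W(S),\qquad\varphi_i(R)=(\mathbf 1[Q_i])_W(S\oplus R)\quad\text{for pairs }R\subseteq W.$$

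There are at most $k^2/2$ averages on the right-hand sides, and given $W$, each is evaluated at a uniform group element. By Chebyshev's inequality, all are within $\eta/2$ of their means $\gamma_i$ or $\beta_i$, except with probability at most $2k^3/(\eta^2m)$. If they are, then $T$ is strong. Finally,

$$\frac{k^2}m+\frac{2k^3}{\eta^2m}\le\frac{\eta^2}2,$$

which proves (7).

On the event in (7), apply the first inequality of (5) at $S\oplus W$ and the second at $S$. This gives $\lambda_i\le\frac12K^2\,\tilde p_i(\tilde B\oplus Z)\,\tilde q_i(\tilde B)$. Consequently,

$$\Lambda\le\frac{K^2}{\eta^2}\,\mathbb E\Bigl(\mathbf 1[\omega\text{ regular}]\sum_i\tilde p_i(\tilde B\oplus Z)\,\tilde q_i(\tilde B)\,\mathbf 1[T\text{ strong for }(i,v)]\Bigr). \tag{8}$$

*Step 4: The view hides the triple.* Consider any $v=(Z,F_0,\tilde B)$ with $|Z|=k$, $Z\cap F_0=\emptyset$, $|F_0|+k-3\ge m/2$, and $\tilde B$ even. Let $T_1\subseteq Z$ be a triple. We compute the probability that $\omega$ is regular, the view is $v$, and $T=T_1$.

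These data determine $W=Z\setminus T_1$ and $F=F_0\cup W$. They also determine $S_j$, which is $F\cap\tilde B$ if $\nu=0$, and $F\setminus\tilde B$ if $\nu=1$. If this set is odd, the probability is zero.

Otherwise, a compatible layout is specified by $C_j\setminus F$ and $D_{>j}$. The set $S_0$ is then determined by $\tilde B$, and it is automatically even. The sets to be chosen have sizes independent of $T_1$, and they must avoid $F_0\cup Z$, as must the fixed sets $C_l$ with $l<j$. Their compatibility with $\tilde B$ involves only clients outside $F_0\cup Z$. Hence the number of compatible layouts depends only on $F_0\cup Z$ and on $\tilde B\setminus(F_0\cup Z)$.

The probabilities of drawing $T_1$ and $W$ do not depend on $T_1$ either. The required probability is therefore

$$\psi(v)\,\mathbf 1[S_j\text{ even}],$$

where $\psi(v)\geq0$ depends neither on $T_1$ nor on $\tilde B\cap(F_0\cup Z)$.

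Toggle one element of $T_1$ and one element of $F_0$ in $\tilde B$. This keeps $\tilde B$ even, preserves $\psi$, and changes the parity of $S_j$. Summing over $v$ and $T_1$, we obtain

$$\binom k3\sum_v\psi(v)=2\Pr(\omega\text{ regular})\le2.$$

By (4), $\sum_i\tilde p_i(\tilde B\oplus Z)\tilde q_i(\tilde B)\le k-1$. Together with Step 2 and (8), this yields

$$\Lambda\le\frac{K^2}{\eta^2}\cdot\frac{2}{\binom k3}\cdot(k-1)\cdot3(k-2)=\frac{36K^2}{\eta^2k}\le\eta.\qquad\square$$

Comparing cuts crossed 3 times with cuts crossed $k$ times, and counting triples which pairwise share two elements, are ideas of Rothvoss [17]. His argument needs terms which are nearly uniform on a random block, and this costs a constant factor in the exponent. Above, it is enough that two densities add up to slightly more than 1. The next two lemmas turn this threshold into the base 2.

**Lemma 4.2.** *Let $\theta=(\theta_0,\theta_1)$ be a probability vector, and $\xi_0,\xi_1>0$. Put $\kappa:=1$ if both $\theta_0/\theta_1$ and $\xi_0/\xi_1$ lie in $[1/K,K]$, and $\kappa:=0$ otherwise. Then*

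$$2^{H(\theta)}\xi_0^{\theta_0}\xi_1^{\theta_1}\le(1+\eta+\kappa)(\theta_0\xi_0+\theta_1\xi_1).$$

**Proof:** The weighted inequality of arithmetic and geometric means gives

$$\xi_0^{\theta_0}\xi_1^{\theta_1}\le\theta_0\xi_0+\theta_1\xi_1,\qquad2^{H(\theta)}\le\bigl(\sqrt{\theta_0}+\sqrt{\theta_1}\bigr)^2=1+2\sqrt{\theta_0\theta_1}.$$

This settles the cases $\kappa=1$ and $\min(\theta_0,\theta_1)\le\eta^2/4$.

In the remaining case, $\theta_0/\theta_1$ lies in $[1/K,K]$. By symmetry, we may assume $t:=\xi_1/\xi_0<\eta^5$. Since $\theta_1\theta_0^2\ge\eta^4/32$ and $32e^2<240$, we get

$$t/\theta_1\le(\theta_0/e)^2\le\theta_0^{2/\theta_1}.$$

The last step uses $\theta_0\ln(1/\theta_0)\le\theta_1$. The left-hand side of the assertion is therefore

$$\xi_0\,\theta_0^{-\theta_0}(t/\theta_1)^{\theta_1}\le\xi_0\,\theta_0^{2-\theta_0}\le\theta_0\xi_0.\qquad\square$$

**Lemma 4.3.** $\ H(u_j\mid\Pi,u_{>j},y,T)-I(\Pi;D_j\mid D_{<j},u,A,T)\le\log(1+4\eta)$.

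**Proof:** Both terms condition on $u_{>j}$ and $D_{<j}$, so these may stay fixed. Put

$$q_i^*:=\mathbb E(q_i(y)\mid D_j,B_0)=\mathbb E(q_i(y)\mid D_j,B_1).$$

Almost surely $q^*_\Pi>0$. Moreover, $q_i^*>0$ implies $q_i^d(B_d)>0$ for both values of $d$. Put $\xi_d:=q_\Pi^d(B_d)/q_\Pi^*$.

The data $(u,A,T)$ and $(u,B_\nu,T)$ determine each other, and $y$ is independent of $(u,T)$. Hence

$$\frac{\Pr(\Pi=i\mid D_j,u,A,T)}{\Pr(\Pi=i\mid u,A,T)}=\frac{q_i^*}{q_i^\nu(B_\nu)},$$

and the mutual information in the assertion equals $-\mathbb E\log\xi_\nu$.

Given $(\Pi,y,T)$, the bit $\nu$ has the distribution $\theta$ with $\theta_d$ proportional to $p_\Pi^d(B_d\oplus T)$. By Jensen's inequality and Lemma 4.2, the left-hand side of the assertion is

$$\mathbb E\log\bigl(2^{H(\theta)}\xi_0^{\theta_0}\xi_1^{\theta_1}\bigr)\le\log\mathbb E\bigl((1+\eta+\kappa)\,\xi_\nu\bigr).$$

Write $\kappa_i$ for the value of $\kappa$ when $\Pi=i$. It depends only on $B_0$, $B_1$, and $T$, and $\kappa_i=1$ implies $\Gamma_i$. Insert the distribution of $\Pi$, average over $u_{<j}$, and then average $q_i(y)$ given $(D_j,B_0)$. The last average cancels the denominator $q_i^*$, and we obtain

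$$\begin{aligned}\mathbb E\bigl((1+\eta+\kappa)\,\xi_\nu\bigr)&=\sum_i\mathbb E\bigl(\lambda_i(1+\eta+\kappa_i)\,\mathbf 1[q_i^*>0]\bigr)\\&\le\eta+\sum_i\mathbb E\bigl(\lambda_i(\mathbf 1[Q_i]+\mathbf 1[\Gamma_i])\bigr).\end{aligned}$$

By Lemma 4.1, this is at most $1+4\eta$. □

**Theorem 4.4.** *Let $r\ge1$ and $1/\eta\ge240$ be integers, and let $g\ge r\eta^{-48}$ be even. Then*

$$xc(\mathscr E(r+2,g))\ge\frac2g\Bigl(\frac2{1+4\eta}\Bigr)^r.$$

*In particular, $xc(\mathscr E(r+2,2r^{49}))\ge2^r/(55\,r^{49})$ for $r\ge240$.*

**Proof:** By the chain rule, the left-hand side of Lemma 3.1 is at least

$$\sum_{j=1}^r\bigl\{1-H(u_j\mid\Pi,u_{>j},y,T)+I(\Pi;D_j\mid D_{<j},u,A,T)\bigr\}.$$

Lemma 4.3 now gives $\log(\rho g/2)\ge r-r\log(1+4\eta)$. For the last assertion, take $\eta=1/r$ and use $e^4<55$. □

Adding up information over coordinates is the direct-sum method of communication complexity [3, 16]. Conditioning on the earlier coordinates of one input and the later coordinates of the other is familiar from [2]. Braverman and Moitra [5] introduced information arguments into the study of extended formulations.

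## 5. NETWORKS AND MATCHING POLYTOPES

It remains to realize even assignments as circulations and as matchings.

**Theorem 5.1.** *For every integer $t\ge243$, there is a balanced flow network $N$ with $lower\equiv0$, $cap\equiv1$, $O(t^{50})$ arcs, and $\tau(N)\le t$ such that*

$$xc(\mathscr P(N))\ge\frac{2^t}{440\,t^{49}}.$$

*Hence no bound $(2-\varepsilon)^{\tau(N)}|A(N)|^{O(1)}$ with fixed $0<\varepsilon<1$ holds for all unit-capacity networks.*

**Proof:** Put $r:=t-3$, and take $r+2$ hubs and $g:=2r^{49}$ clients. The nodes are the hubs $h$, the clients $c$, a node $s$, and their complements. Introduce all arcs $sc$ and $ch$ together with their complements. Add $g$ parallel arcs $s's$ and, for each hub, $g$ parallel arcs $hh'$. Each of these bundles is grouped into complementary pairs.

The hubs, $s$, and their complements meet all arcs, so $\tau(N)\le r+3$. Consider the face of $\mathscr P(N)$ on which all arcs $sc$ are saturated. Its integral points assign each client to one hub. The load of $h$ is the total flow on the arcs $hh'$, which is even by symmetry. Every even assignment arises in this way.

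Thus the face projects onto $\mathscr E(r+2,g)$, and Theorem 4.4 applies. □

For $b$-matchings, the same growth occurs when the parameter counts *all* odd cycles of the graph. Let $G(r,g)$ be the complete bipartite graph on the hubs and clients, with a pendant triangle $h,h_1,h_2$ attached to every hub $h$. Put

$$b(c):=1,\qquad b(h):=g,\qquad b(h_1):=b(h_2):=g/2.$$

The only odd cycles of $G(r,g)$ are its $r$ disjoint triangles.

**Corollary 5.2.** *For $r\ge242$ and $g=2(r-2)^{49}$, the perfect $b$-matching polytope of $G(r,g)$ has extension complexity at least $2^r/(220\,r^{49})$. For every $0<\varepsilon<1$, there is also an even constant $C$ such that, with $g=Cr$ and $r$ large enough, the extension complexity is at least $(2-\varepsilon)^r$.*

**Proof:** The degree equations force $x(hh_1)=x(hh_2)=g/2-x(h_1h_2)$. So the load of $h$ is $2x(h_1h_2)$, and the polytope is affinely isomorphic to $\mathscr E(r,g)$. Apply Theorem 4.4. For the second assertion, fix an admissible $\eta$ with $2/(1+4\eta)>2-\varepsilon$ and put $C:=2\eta^{-48}$. □

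We turn to ordinary perfect matchings. Given a path decomposition of width $w$, scan its nodes and edges one at a time, and record which nodes of the current bag are already covered. Perfect matchings then correspond to the source–sink paths of an acyclic digraph with $O(2^w(|V|+|E|))$ arcs. This gives an extended formulation of the same size, as usual for dynamic programs [13]. Its base cannot be improved.

**Corollary 5.3.** *For every integer $w\ge244$, there is a graph of maximum degree 3, with $O(w^{50})$ nodes and pathwidth at most $w$, whose perfect matching polytope has extension complexity at least $2^w/(880\,w^{49})$.*

**Proof:** Take hubs $1,\dots,n$ and clients $1,\dots,g$, where $n:=w-2$ and $g:=2(w-4)^{49}$. For each hub $h$ and client $c$, introduce a triangle on nodes $x_{hc},y_{hc},z_{hc}$. For $c<g$, add the **link** $y_{hc}x_{h,c+1}$. For each client, add a path $v_{c,1},\dots,v_{c,2n-1}$ and the **assignment edges** $v_{c,2h-1}z_{hc}$. All degrees are at most 3.

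A perfect matching covers the even-numbered nodes of a client path within that path. It therefore uses exactly one assignment edge per client. An odd number of matching edges leaves each triangle. Summing over the $g$ triangles of a hub counts every link twice, so the load of the hub is even.

Conversely, take an even assignment. For each hub, choose the links in order so that an odd number of chosen edges leaves every triangle. The condition at the last triangle holds because both $g$ and the load are even. The matching can then be completed inside the triangles and the client paths. Hence the perfect matching polytope projects onto $\mathscr E(n,g)$, and Theorem 4.4 gives the bound.

Finally, order the nodes by $c$, then by $h$, and then as $x_{hc},z_{hc},y_{hc},v_{c,2h-1},v_{c,2h}$, omitting the last node if $h=n$. In any initial segment, at most $n+2$ nodes have a neighbor outside the segment: one $y$-node for each hub other than the current one, and at most three more. Taking these nodes together with the next node as a bag gives a path decomposition of width at most $n+2=w$. □

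## 6. SEMIDEFINITE LIFTS

The restriction to linear formulations in Theorem 4.4 is necessary.

**Proposition 6.1.** *For $r,g\geq2$ with $g$ even, the polytope $\mathscr E(r,g)$ has a semidefinite lift of order at most $rg\,(2^{\lceil r/2\rceil+1}+1)$.*

**Proof:** By Edmonds and Johnson [6], the dominant of the $T$-join polytope is described by nonnegativity and the inequalities $x(\delta(W))\ge1$ for $|W\cap T|$ odd. Apply this to $K_{r,g}$, with $T$ the set of clients, and pass to the face on which every client has degree 1. It follows that $\mathscr E(r,g)$ is described by these degree equations, nonnegativity, and (2).

By [11], it suffices to give a positive semidefinite factorization of the slack matrix of the stated order. The nonnegativity constraints contribute order $rg$. Writing $M:=A\oplus B$, the slack of (2) is

$$|M|-1=2\sum_{c,h}\mathbf 1[c\text{ is assigned to }h]\cdot\mathbf 1[\text{exactly one of }c\in A,\ h\in U]\cdot\mathbf 1[M\cap\{1,\dots,c-1\}\text{ is odd}].$$

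In each summand, the first two factors form a nonnegative matrix of rank one.

For the third factor, let $\ell_{\bar h}$ count the clients below $c$ which are assigned to the hub $\bar h$. Split the hubs into halves $H_1,H_2$, and put

$$\sigma_1:=(-1)^{|A\cap\{1,\dots,c-1\}|}\prod_{\bar h\in U\cap H_1}(-1)^{\ell_{\bar h}},\qquad\sigma_2:=\prod_{\bar h\in U\cap H_2}(-1)^{\ell_{\bar h}}.$$

Both matrices have rank at most $2^{\lceil r/2\rceil}$, and the third factor equals $(\sigma_1-\sigma_2)^2/4$ entrywise. The entrywise square of a real matrix of rank $d$ has a positive semidefinite factorization of order $d$. Adding the orders of the $rg$ summands proves the claim. □

The last step is a square-root construction for the inner product matrix of the kind given by Lee, Wei, and de Wolf [12].

Two questions are left open. The factor $\Delta$ in Theorem 2.1 is only pseudopolynomial, and we do not know whether it can be replaced by a polynomial in the encoding length. Also, our examples have many more clients than hubs, so they do not determine the optimal base in terms of the total number of nodes.
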